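# Strain and resolution of continuum Isomap on nearly flat manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the geodesic distances of a manifold are within a factor $1+\varepsilon$ of those of a convex domain, continuum Isomap is known to misplace points by $O(\varepsilon)$. Here the distortion of the Isomap map itself is determined. Its first fundamental form differs from that of the manifold by $O(\varepsilon^{3/4})$ in $L^p$ for $1\le p\le2$, and by $O(\varepsilon^{(p+1)/(2p)})$ for $2\le p<\infty$. It separates all pairs of points at distance at least $\exp(-c/\sqrt\varepsilon)$, but it can identify two points at distance at least $\exp(-10/\sqrt\varepsilon)$. No curvature bound is assumed, and all the exponents are sharp in every dimension $d\ge2$. A bound for the out-of-sample map built from finitely many samples is also given.

*Keywords:* Continuum Isomap; Bi-Lipschitz embedding; Perturbation analysis; Eikonal equation; Velocity averaging

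## 1. Introduction

Isomap (Tenenbaum et al., 2000) assigns coordinates to a manifold by applying classical multidimensional scaling (MDS) to its geodesic distances. Zha and Zhang (2007) recast it as an eigenvalue problem whose output is a map $\Phi$ defined on the whole manifold. They proved that $\Phi$ is exact for isometric images of convex domains. For bi-Lipschitz images, they bounded the difference between the eigenfunctions and affine functions. When the bi-Lipschitz constant is $1+\varepsilon$, their bound is of order $\varepsilon$.

This bound concerns positions. Coordinates are also used to measure lengths and angles and to tell neighbors apart, and a map that moves points by $\varepsilon$ may collapse balls of radius $\varepsilon$ throughout the domain. We therefore ask:

> If a manifold has a nearly isometric parameterization, how nearly isometric is the one that Isomap computes, and is it one-to-one?

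The perturbation theory of classical MDS goes back to Sibson (1979). Arias-Castro et al. (2020) proved non-asymptotic bounds for MDS and for its out-of-sample step. In the present setting these give root mean square position errors of order $\varepsilon$, and that order is optimal. Convergence and stability of MDS on metric measure spaces were studied by Adams et al. (2020), Kroshnin et al. (2022) and Lim and Mémoli (2022). To our knowledge, no earlier bound makes the error in the derivative of $\Phi$ small under a bi-Lipschitz hypothesis, or separates points that are much closer than $\varepsilon$.

We answer both parts of the question. First, the worst-case $L^p$ error in the first fundamental form is of exact order $\varepsilon^{\gamma(p)}$, where
$$\gamma(p)=\min\Big\{\frac34,\ \frac12+\frac1{2p}\Big\},\qquad 1\le p<\infty .$$
The given parameterization has error $O(\varepsilon)$. Thus, by the mean square criterion, Isomap can be worse than the best embedding by a factor of order $\varepsilon^{-1/4}$. This bears on the issue of optimal embedding raised at the end of Zha and Zhang (2007). Second, $\Phi$ need not be one-to-one, however small $\varepsilon$ is. The largest distance between two identified points is, in the worst case, $\exp(-\Theta(\varepsilon^{-1/2}))$, which is smaller than every power of $\varepsilon$.

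Several ideas in the proofs come from other subjects. The exponential scale is caused by the slow winding of geodesics. The same mechanism was found for action minimizers in a bounded potential by Khanin et al. (2005), and logarithmic winding of maps with small strain goes back to John (1961). The exponent $3/4$ comes from velocity averaging in kinetic theory (Golse et al., 1988; DiPerna et al., 1991). To apply averaging we need all moments of the error in the gradient of a distance function. The closest result that we know is that of Cardaliaguet et al. (2015), who gain a small amount of integrability for general Hamilton–Jacobi equations. Our argument uses level-dependent boxes, as theirs does, together with the comparison method of Caffarelli and Peral (1998).

Section 2 recalls continuum Isomap and the position bound. Section 3 treats pairs of nearby points, and Section 4 treats the first fundamental form. Section 5 constructs manifolds for which the bounds are sharp. Section 6 concludes.

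## 2. Continuum Isomap for near-isometries

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $f:\Omega\to\mathbb R^n$ be a $C^1$ embedding. We work in the parameter domain, and write $D(x,y)$ for the geodesic distance between $f(x)$ and $f(y)$ on $f(\Omega)$.

**Definition.** The map $f$ is an *$\varepsilon$-near-isometry* if
$$|x-y|\le D(x,y)\le(1+\varepsilon)|x-y|\qquad\text{for all }x,y. \tag{1}$$

Up to scale, this is the hypothesis of Corollary 4 of Zha and Zhang (2007). It is equivalent to $I\preceq J_f^TJ_f\preceq(1+\varepsilon)^2I$, where $J_f$ is the Jacobian matrix. We put
$$\delta=\sqrt\varepsilon,\qquad \eta(x,y)=D(x,y)^2-|x-y|^2 .$$

Let $\mu$ be a probability measure on $\Omega$ with mean $\bar y$ and nonsingular covariance matrix $A$. The Isomap kernel is
$$K(x,y)=-\frac12\Big(D(x,y)^2-\int D(x,\cdot)^2d\mu-\int D(\cdot,y)^2d\mu+\iint D^2\,d\mu\,d\mu\Big).$$
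Let $\Lambda$ be the diagonal matrix of its $d$ largest eigenvalues on $L^2(\mu)$. The *Isomap map* $\Phi=(\phi_1,\dots,\phi_d)^T$ is given by
$$\Phi(x)=\Lambda^{-1}\int K(x,y)\Phi(y)\,d\mu(y),\qquad \int\Phi\Phi^Td\mu=\Lambda. \tag{2}$$
This defines $\Phi$ at every $x\in\Omega$. When $\mu$ is an empirical measure, it is the out-of-sample extension of Bengio et al. (2004) and Zha and Zhang (2007).

**Definition.** The *strain* of Isomap is the matrix function $S=J_\Phi^TJ_\Phi-J_f^TJ_f$.

Throughout, $\varepsilon$ is sufficiently small. The threshold for $\varepsilon$ and the positive constants $c,C$ depend only on $\Omega$ and on a lower bound for the least eigenvalue of $A$. From Section 4 on, they may also depend on $p$ and on an upper bound for the density of $\mu$. They never depend on $f$.

We need the following form of Theorem 3 of Zha and Zhang (2007). Its proof uses (1) only through the bound $|\eta|\le C\varepsilon$.

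**Lemma 1.** *After composing $\Phi$ with a rigid motion,*
$$\Phi(x)=x+\ell(x)-\frac12\int\eta(x,y)w(y)\,d\mu(y), \tag{3}$$
*where $\ell$ is affine and $|\ell|+|\nabla\ell|\le C\varepsilon$ on $\Omega$, and where $|w(y)-A^{-1}(y-\bar y)|\le C\varepsilon$. Moreover,*
$$\Phi(x)-\Phi(x')=-\frac12\int\big(D(x,y)^2-D(x',y)^2\big)w(y)\,d\mu(y). \tag{4}$$

**Proof.** Assume $\bar y=0$. Then $K(x,y)=x\cdot y+O(\varepsilon)$ uniformly. The nonzero eigenvalues of the kernel $x\cdot y$ are those of $A$. Hence the $d$ largest eigenvalues of $K$ are at least $c$, and all the others are $O(\varepsilon)$. It follows that $\Phi(x)\cdot\Phi(y)$ is the best rank $d$ approximation of $K$ in $L^2(\mu\otimes\mu)$, so
$$\|\Phi(x)\cdot\Phi(y)-x\cdot y\|_{L^2(\mu\otimes\mu)}\le C\varepsilon .$$

Put $w=\Lambda^{-1}\Phi$. It has mean zero and bounded $L^2$ norm. So (2) gives (4), and also
$$\Phi(x)=Xx+b-\frac12\int\eta(x,y)w(y)\,d\mu(y),\qquad X=\int w(y)y^Td\mu(y),\quad |b|\le C\varepsilon .$$
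Thus $\Phi(x)=Xx+O(\varepsilon)$ uniformly, and $x^T(X^TX-I)y$ has $L^2$ norm $O(\varepsilon)$. Since $A\succeq cI$, we get $X^TX=I+O(\varepsilon)$. Therefore $X=P(I+O(\varepsilon))$ with $P$ orthogonal.

Replacing $\Phi,w$ by $P^T\Phi,P^Tw$ gives (3). The identity $w=(\int\Phi\Phi^Td\mu)^{-1}\Phi$ remains valid and gives the estimate for $w$. $\square$

From now on $\Phi$ is aligned in this way. By (3), $\Phi(x)=x+O(\varepsilon)$ and $\Phi$ is $C$-Lipschitz. In particular, $S$ is defined almost everywhere.

## 3. Resolution of the Isomap map

It is convenient to extend $D$ to $\mathbb R^d$ as the smaller of $(1+\varepsilon)|x-y|$ and
$$\inf_{x',y'\in\Omega}\big\{(1+\varepsilon)|x-x'|+D(x',y')+(1+\varepsilon)|y'-y|\big\}.$$
The extension is a length metric satisfying (1). It is complete and locally compact, so any two points are joined by a shortest path. Lemmas 2 and 5 below hold for every length metric on $\mathbb R^d$ that satisfies (1). This class is invariant under translations and under the dilations $D\mapsto D(R\,\cdot,R\,\cdot)/R$.

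For three points, put $\Delta(x,z,y)=|x-z|+|z-y|-|x-y|$. Write $z-x=se$ and $y-z=te'$, where $s,t>0$ and $e,e'$ are unit vectors. Since $(s+t)^2-|x-y|^2=st|e-e'|^2$, we have
$$\frac{st}{2(s+t)}|e-e'|^2\le\Delta(x,z,y)\le\frac{st}{s+t}|e-e'|^2. \tag{5}$$

**Lemma 2.** *Let $u=D(\cdot,y)-|\cdot-y|$. If $x,x'$ are within distance $R$ of $y$ and $r=|x-x'|>0$, then*
$$|u(x)-u(x')|\le C\delta r\log(2+\delta R/r).$$

**Proof.** By symmetry it suffices to bound $u(x')-u(x)$ from above. If $|x-y|\le r/\delta$, then $u(x')\le2\delta r$ and $u(x)\ge0$, and we are done.

Otherwise, fix a shortest path from $x$ to $y$. Let $z_j$ be its point at $D$-distance $2^{-j}D(x,y)$ from $x$, and let $e_j$ be the unit vector along $z_j-x$. The point $z_{j+1}$ is a $D$-midpoint of $x$ and $z_j$, so (1) gives $\Delta(x,z_{j+1},z_j)\le\varepsilon|x-z_j|$. By (5), $|e_{j+1}-e_j|\le C\delta$.

Choose $k\ge0$ with $r/\delta\le2^{-k}|x-y|<2r/\delta$. Then
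$$\begin{aligned}D(x',y)-D(x,y)&\le D(x',z_k)-D(x,z_k)\\&\le|x'-z_k|-|x-z_k|+C\delta r\le-(x'-x)\cdot e_k+C\delta r .\end{aligned}$$
By convexity, $|x'-y|-|x-y|\ge-(x'-x)\cdot e_0$. Subtracting gives $u(x')-u(x)\le C\delta r(k+1)$, as required. $\square$

**Theorem 3.** *Let $f$ be an $\varepsilon$-near-isometry. For $x,x'\in\Omega$ with $r=|x-x'|>0$,*
$$|\Phi(x)-\Phi(x')-(x-x')|\le C\sqrt\varepsilon\;r\log(2+\sqrt\varepsilon/r).$$
*In particular, $\frac12r\le|\Phi(x)-\Phi(x')|\le\frac32r$ whenever $r\ge\exp(-c/\sqrt\varepsilon)$.*

**Proof.** We have $\eta(x,y)=u(x)\,(D(x,y)+|x-y|)$. The first factor is $O(\varepsilon)$, and the second is bounded and $3$-Lipschitz. By Lemma 2,
$$|\eta(x,y)-\eta(x',y)|\le C\delta r\log(2+\delta/r).$$
Now apply (3). $\square$

## 4. Strain analysis

The logarithm in Theorem 3 prevents us from letting $r\to0$. After integration over $\Omega$ it disappears, and the power of $\varepsilon$ improves.

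**Theorem 4.** *Let $f$ be an $\varepsilon$-near-isometry and let $\mu$ have a bounded density. For $1\le p<\infty$,*
$$\|J_\Phi-I\|_{L^p(\Omega)}+\|S\|_{L^p(\Omega)}\le C\varepsilon^{\gamma(p)} .$$

We first show that the error in the gradient of one distance function has size $\delta$, while its radial component has size $\delta^2$. We then show that such errors must largely cancel when the base point varies.

### 4.1. The gradient of one distance function

**Lemma 5.** *Let $u=D(\cdot,y)-|\cdot-y|$ and $\theta(x)=(x-y)/|x-y|$. For $2\le p<\infty$ and $R>0$,*
$$\int_{R<|x-y|<2R}\big(|\nabla u|+\delta^{-1}|\theta\cdot\nabla u|\big)^p\,dx\le C\delta^pR^d .$$

**Proof.** We may take $y=0$ and $R=1$. Put $U=D(\cdot,0)$. Almost everywhere, $1\le|\nabla U|\le1+\varepsilon$, where the lower bound follows by moving along a shortest path to $0$. Therefore
$$0\le2\theta\cdot\nabla u+|\nabla u|^2\le3\varepsilon,\qquad|\nabla u|\le3. \tag{6}$$
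In polar coordinates $x=s\theta$, let $d\nu=\min(1,s^{-2})\,ds\,d\theta$. This is a finite measure. By (6), it suffices to prove $\int|\nabla u|^pd\nu\le C\delta^p$ for every $p\ge2$. Put
$$T(\alpha)=\int_{|\nabla u|>\alpha}|\nabla u|^2d\nu .$$

*Step 1: good points.* Fix $\alpha\in[30\delta,1]$. Give $\mathbb R^d\setminus\{0\}$ the metric
$$\rho(x,x')=\max\big\{\,|\log(|x|/|x'|)|,\ |\theta(x)-\theta(x')|/\alpha\,\big\},$$
and denote its open balls by $B(x,r)$. For $r\le1$, the measure $\nu(B(x,r))$ is comparable to $\min(|x|,|x|^{-1})\alpha^{d-1}r^d$. Let $G$ be the $\rho$-closed set of points $x$ such that
$$u(sx)\ge u(x)-\alpha^2(s-1)|x|\qquad\text{for }1\le s\le2 .$$
By (6), $|\nabla u|\le2\alpha$ almost everywhere on $G$.

Given any $x$, let $s$ minimize $u(sx)+\alpha^2s|x|$ over $s\ge1$. Then $sx\in G$ and $\alpha^2(s-1)|x|\le u(x)\le\varepsilon|x|$. Hence $\rho(x,G)\le1/900$.

On almost every ray, a point $x\notin G$ is the endpoint of a subinterval of $[x,2x]$ on which the mean of $-\theta\cdot\nabla u$ exceeds $\alpha^2$. By (6), the mean of $|\nabla u|^2$ there exceeds $2\alpha^2$. So the mean of $|\nabla u|^2\mathbf 1_{|\nabla u|>\alpha}$ exceeds $\alpha^2$. The one-dimensional maximal inequality, applied on dyadic pieces of each ray, gives
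$$\nu(G^c)\le C\alpha^{-2}T(\alpha). \tag{7}$$

*Step 2: comparison near a good point.* We claim that there is a constant $M\ge2$ such that, for $x_0\in G$ and $r\le1/150$,
$$\int_{B(x_0,r)\cap\{|\nabla u|>2M\alpha\}}|\nabla u|^2d\nu\le C\varepsilon\,\nu(B(x_0,r)). \tag{8}$$
The density of $\nu$ is comparable to a constant on $B'=B(x_0,2r)$. So we may use Lebesgue measure instead and, by dilation, assume $|x_0|=1$. Then $B'\subset\{|x-x_0|<5r\}$. On this Euclidean ball define
$$v(x)=\min_{z\in\Sigma}\{U(z)+|x-z|\},\qquad\Sigma=\{z:|z-x_0|=10r\},$$
and put $\psi=U-v$. A shortest path from $0$ to $x$ crosses $\Sigma$, so (1) gives
$$0\le\psi\le15\varepsilon r .$$
The function $v$ is a minimum of functions with Hessian at most $I/(5r)$. Hence $\operatorname{div}\nabla v\le C/r$ in the sense of distributions. Where $v$ is differentiable, $\nabla v(x)$ is the unit vector along $x-z$, for any minimizing $z$.

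We next locate this vector. Put $x_1=(1+10r)x_0$ and $m(x)=v(x)+|x-x_1|-U(x_1)$. If $z$ is minimizing for $x$, the inequality $U(x_1)\le U(z)+(1+\varepsilon)|x_1-z|$ gives
$$\Delta(z,x,x_1)\le m(x)+20\varepsilon r. \tag{9}$$
Since $x_0\in G$ and $v\le U$, we have $m(x_0)\le10\alpha^2r$. By (9) and (5), a minimizer $z_0$ for $x_0$ satisfies $z_0=(1-10r)x_0+O(\alpha r)$.

Every $x\in B'$ satisfies $x=|x|x_0+O(\alpha r)$ and $||x|-1|\le3r$. So the unit vectors along $x-z_0$ and $x_1-x$ are both $x_0+O(\alpha)$. Using $z_0$ as a competitor in the definition of $v(x)$, and then (5), we obtain
$$m(x)\le m(x_0)+\Delta(z_0,x,x_1)\le C\alpha^2r .$$
A second use of (9) and (5) gives $\nabla v=x_0+O(\alpha)$. Thus, for a suitable $M$,
$$|\nabla v-\theta|\le M\alpha\quad\text{almost everywhere on }B'. \tag{10}$$

Choose a cutoff $0\le\zeta\le1$, supported in $B'$ and equal to $1$ on $B(x_0,r)$, with $|\theta\cdot\nabla\zeta|\le C/r$ and $|\nabla\zeta|\le C/(\alpha r)$. By (10), $|\nabla v\cdot\nabla\zeta|\le C/r$. Since $|\nabla v|=1$ and $|\nabla U|\le1+\varepsilon$, we have $|\nabla\psi|^2\le3\varepsilon-2\nabla v\cdot\nabla\psi$. Therefore
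$$\int\zeta|\nabla\psi|^2\le3\varepsilon\int\zeta-2\int\nabla v\cdot\nabla(\zeta\psi)+2\int\psi\,\nabla v\cdot\nabla\zeta\le C\varepsilon|B'| .$$
For the middle term we used $\zeta\psi\ge0$ and $\operatorname{div}\nabla v\le C/r$. Wherever $|\nabla u|>2M\alpha$, (10) gives $|\nabla u|\le2|\nabla\psi|$. This proves (8).

*Step 3: covering and iteration.* For $x\notin G$, put $r_x=\rho(x,G)$. The balls $B(x,r_x)$ lie in $G^c$. By Vitali's lemma, there is a disjoint subfamily whose fivefold enlargements cover $G^c$. Each enlargement lies in a ball $B(x_0,6r_x)$ with $x_0\in G$. Summing (8) and using (7) gives
$$T(2M\alpha)\le C\varepsilon\,\nu(G^c)\le C\varepsilon\min\{1,\alpha^{-2}T(\alpha)\}.$$
The resulting bound on $T(2M\alpha)$ also holds for $\alpha>1$, since then $T(2M\alpha)=0$.

With $\alpha_k=30(2M)^k\delta$, we get $T(\alpha_1)\le C\varepsilon$ and $T(\alpha_{k+1})\le C(2M)^{-2k}T(\alpha_k)$. So $T(\alpha_k)/\varepsilon$ decays faster than every geometric sequence, uniformly in $\varepsilon$ and $D$. Consequently
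$$\int|\nabla u|^pd\nu\le C\alpha_1^p+\sum_{k\ge1}\alpha_{k+1}^{p-2}T(\alpha_k)\le C\delta^p.\qquad\square$$

### 4.2. Averaging over base points

Write points of $\mathbb R^d$ as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$. For $a\in[0,1]^{d-1}$, put
$$\nabla^a\varphi=\big(\delta^{-1}(\partial_t+a\cdot\nabla_z)\varphi,\ \nabla_z\varphi\big).$$
The next lemma is a velocity averaging estimate. For $p=2$ the proof is that of Golse et al. (1988). For $p>2$ we use Lipschitz truncation (Acerbi and Fusco, 1984), which avoids a logarithmic loss.

**Lemma 6.** *Let $\varphi_a$, $a\in[0,1]^{d-1}$, be a measurable family of uniformly Lipschitz functions supported in a common compact set. For $2\le p<\infty$,*
$$\Big\|\nabla\int\varphi_a\,da\Big\|_p^p\le C\delta\int\|\nabla^a\varphi_a\|_p^p\,da .$$

**Proof.** Let $m=\lceil1/\delta\rceil$. Divide $[0,1]^{d-1}$ into $N=m^{d-1}$ equal cubes with centers $a_k$, and let $\varphi_k$ be the mean of $\varphi_a$ over the $k$th cube. For $a$ in that cube, $|\nabla^{a_k}\varphi|\le C|\nabla^a\varphi|$. By Jensen's inequality, it suffices to show that
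$$\|\nabla F\|_p^p\le\frac{C\delta}N\sum_k\|g_k\|_p^p,\qquad\text{where }F=\frac1N\sum_k\varphi_k,\quad g_k=|\nabla^{a_k}\varphi_k|. \tag{11}$$

Let $p=2$. For a frequency $\xi=(\xi_0,\xi')$, put $q_k(\xi)=\delta^{-2}(\xi_0+a_k\cdot\xi')^2+|\xi'|^2$. We claim that
$$\frac1N\sum_k\frac{|\xi|^2}{q_k(\xi)}\le C\delta .$$
Take $|\xi|=1$. If $|\xi'|$ is below a small dimensional constant, every term is at most $4\delta^2$. Otherwise some coordinate of $\xi'$ has modulus at least $c$. Along each row of cubes in that coordinate direction, the numbers $\delta^{-1}(\xi_0+a_k\cdot\xi')$ are separated by a positive constant. So each of the $N/m$ rows contributes at most $C$ to the sum, which proves the claim. Cauchy–Schwarz now gives $|\xi|^2|\hat F|^2\le C\delta N^{-1}\sum q_k|\hat\varphi_k|^2$, and Plancherel's theorem gives (11).

Let $p>2$ and $s>0$. Every compactly supported Lipschitz function $\varphi$ is a sum $\varphi'+\varphi''$ of two such functions with
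$$|\nabla\varphi'|\le Cs,\qquad\int|\nabla\varphi''|^2\le C\int_{|\nabla\varphi|>s}|\nabla\varphi|^2 .$$
Indeed, let $O$ be the bounded set where the maximal function of $|\nabla\varphi|$ exceeds $2s$. Its measure is at most $Cs^{-2}\int_{|\nabla\varphi|>s}|\nabla\varphi|^2$, and $\varphi$ is $Cs$-Lipschitz off $O$. Take for $\varphi'$ a $Cs$-Lipschitz extension of this restriction.

In suitable linear coordinates, $\nabla^{a_k}$ is the ordinary gradient. So the same splitting holds for $\varphi_k$, with $\nabla^{a_k}$ in place of $\nabla$ and with the same constants. Let $F=F'+F''$ be the resulting splitting of $F$. Since $|\nabla\varphi|\le C|\nabla^{a_k}\varphi|$, we have $|\nabla F'|\le C_1s$. Applying the case $p=2$ to $F''$ gives
$$|\{|\nabla F|>2C_1s\}|\le\frac{C\delta}{s^2N}\sum_k\int_{g_k>s}g_k^2 .$$
Multiply by $s^{p-1}$ and integrate over $s>0$ to obtain (11). $\square$

**Proof of Theorem 4.** Since $J_\Phi$ is bounded, $|S|\le C(|J_\Phi-I|+\varepsilon)$. By Hölder's inequality we may assume $p\ge2$. By (3), it is enough to prove
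$$\|\nabla E\|_{L^p(\Omega)}\le C\delta^{1+1/p},\qquad E(x)=\int\eta(x,y)W(y)\,dy, \tag{12}$$
for every measurable $W$ that vanishes off $\Omega$ and satisfies $|W|\le1$.

Choose smooth functions $\chi_1,\dots,\chi_d$, with $\chi_i$ supported in $\{\frac12\le|x|\le2,\ |x_i|\ge c\}$, such that $\sum_{R\in2^{\mathbb Z}}\sum_i\chi_i(x/R)=1$ for $x\ne0$. Only scales $R\le C$ are needed for differences of points of $\Omega$. At each such scale, cover $\Omega$ by at most $CR^{-d}$ grid cubes $Q$ of side $R$. On $\Omega$, the function $E$ is the uniformly convergent sum of the pieces
$$E_{R,i,Q}(x)=\int_Q\chi_i\big((x-y)/R\big)\,\eta(x,y)W(y)\,dy .$$
We show that $\|\nabla E_{R,i,Q}\|_p\le CR^{d+1+d/p}\delta^{1+1/p}$. These bounds sum to (12). By dilation, translation and a permutation of coordinates, we may assume $R=1$, $Q=[0,1]^d$ and $i=1$.

Write $x=(x_1,x')$ and $y=(b,a)$, and fix $b$. Make the projective change of variables
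$$t=\frac1{x_1-b},\qquad z=\frac{x'}{x_1-b}.$$
This map and its inverse have bounded derivatives on the supports in question. It makes the rays from each $y$ parallel:
$$(x-y)\cdot\nabla_x=-t\,(\partial_t+a\cdot\nabla_z).$$
Let $\varphi_a(t,z)=\chi_1(x-y)\eta(x,y)W(y)$. On its support $\eta\le C\delta^2$, and in the notation of Lemma 5,
$$\nabla_x\eta=2D(x,y)\nabla u+2u\theta. \tag{13}$$
Thus Lemma 5 gives $\|\nabla^a\varphi_a\|_p\le C\delta$. By Lemma 6, $\|\nabla\int\varphi_a\,da\|_p\le C\delta^{1+1/p}$. Returning to the variable $x$ and integrating over $b\in[0,1]$ completes the proof. $\square$

### 4.3. Finitely many samples

Theorem 3 applies directly to empirical measures. Theorem 4 has the following counterpart.

**Corollary 7.** *Under the hypotheses of Theorem 4, let $S_N$ be the strain of the map (2) built from $N$ independent samples from $\mu$, using exact geodesic distances. For every $\tau>0$ there is a constant $C_\tau$ such that, if $N\ge C_\tau$, then with probability at least $1-\tau$,*
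$$\|S_N\|_{L^p(\Omega)}\le C_\tau\big(\varepsilon^{\gamma(p)}+\sqrt{\varepsilon/N}\big).$$

**Proof.** Assume $p\ge2$. For $N\ge C_\tau$, the covariance of the samples $Y_i$ is at least $A/2$ with probability at least $1-\tau/2$. On this event Lemma 1 gives
$$|S_N(x)|\le C\varepsilon+C\sum_q\Big|\frac1N\sum_i\nabla_x\eta(x,Y_i)\,q(Y_i)\Big|,$$
where $q$ ranges over the constant $1$ and the $d$ coordinate functions. The expectation of each inner average is controlled by (12).

By (13) and Lemma 5, $\|\nabla_x\eta(\cdot,y)\|_{L^p(\Omega)}\le C\delta$ for every $y\in\Omega$. Apply the Marcinkiewicz–Zygmund inequality at each $x$ and integrate over $\Omega$. The $L^p$ norm of the centered average then has $p$th moment at most $C(\delta/\sqrt N)^p$. Markov's inequality finishes the proof. $\square$

## 5. Sharpness of the bounds

In this section $\Omega$ is a cube of side $2$ in $\mathbb R^d$ and $\mu$ is uniform.

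**Theorem 8.** *For every $1\le p<\infty$ and every sufficiently small $\varepsilon$, there is a smooth $\varepsilon$-near-isometry with $\|S\|_{L^p(\Omega)}\ge c\,\varepsilon^{\gamma(p)}$.*

**Theorem 9.** *For every sufficiently small $\varepsilon$, there are a smooth $\varepsilon$-near-isometry and points $x,x'\in\Omega$ such that*
$$\Phi(x)=\Phi(x'),\qquad|x-x'|\ge\exp(-10/\sqrt\varepsilon).$$

It suffices to treat $d=2$. Indeed, take the product of $f$ with the identity map of $(-1,1)^{d-2}$. Squared distances add, and the Isomap operator becomes the direct sum of the operators of the two factors. So $\Phi$ is also replaced by its product with the identity.

Define $\kappa>0$ by $\cos\kappa=1/(1+\varepsilon)$, so that $\kappa\sim\sqrt{2\varepsilon}$. We divide all lengths on the manifold by $1+\varepsilon$, which only rescales $\Phi$ and $S$. Given a closed set $\Gamma$ of *highways*, put $\sigma=\cos\kappa$ on $\Gamma$ and $\sigma=1$ elsewhere. Let $D(x,y)$ be the least cost $\int\sigma\,ds$ of a path from $x$ to $y$ in $\bar\Omega$. Lemma 1 applies to this $D$.

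These metrics are limits of smooth ones. Choose smooth functions $\sigma_j\uparrow\sigma$ with $\cos\kappa\le\sigma_j\le1$, and let $D_j$ be the corresponding distances. A subsequence of $D_j$-shortest paths from $x$ to $y$ converges uniformly. By lower semicontinuity of length and monotone convergence, the limit path has cost at most $\lim D_j(x,y)$. So $D$ has shortest paths and $D_j\to D$. The convergence is uniform, by equicontinuity.

By the embedding theorem of Nash (1956), each metric $\sigma_j^2|dx|^2$ is induced by a smooth embedding in a Euclidean space. The associated Isomap maps $\Phi_j$ are uniformly Lipschitz. Passing to the limit in (2), and using the spectral gap from the proof of Lemma 1, we see that a subsequence converges uniformly to $\Phi$ up to rigid motions.

### 5.1. Straight highways

**Proof of Theorem 8.** Take $\Omega=(-1,1)^2$. For the smooth approximations, $J_f^TJ_f\preceq I$, and hence $|S|\ge2(\partial_2\phi_2-1)_+$. The $L^p$ norm of the right side is lower semicontinuous under uniform convergence of uniformly Lipschitz maps. So it suffices to find highways with
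$$\|(\partial_2\phi_2-1)_+\|_p\ge c\kappa^{2\gamma(p)} .$$

Put $h=20\kappa$ and $m=\lfloor1/(10h)\rfloor$. Let $\Gamma$ be the union of a subfamily $\mathcal L$ of the lines
$$x_2=\tfrac12+jh+khx_1,\qquad j,k\in\mathbb Z,\quad|j|,|k|\le m .$$
Within $\Omega$ these lines lie in $0.3\le x_2\le0.7$. Two nonparallel ones meet at an angle greater than $19\kappa$, and two parallel ones are more than $19\kappa$ apart.

*Step 1: the distance.* At first we allow paths in the whole plane. Between its first and last visits to a highway, a shortest path runs along that highway. So it is a polygon made of *fast* edges along highways and straight *slow* edges.

The turning angle between a fast edge and a slow edge is at most $\kappa$, since otherwise shortening the fast edge would lower the cost. The turning angle between two fast edges is at most $2\kappa$, since otherwise cutting the corner would lower the cost. Two successive fast edges must therefore lie on distinct parallel lines. The slow edge between them would have length at least $19\kappa/\sin\kappa$, which is impossible for endpoints in $\Omega$. So a shortest path has at most one fast edge.

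Let $D_L$ be the distance when $L$ is the only highway, and put $g_L(x,y)=|x-y|^2-D_L(x,y)^2\ge0$. Let $s$ be the distance between the projections of $x$ and $y$ on $L$, and let $q$ be the sum of their distances to $L$. Optimizing the points of entry and exit gives
$$D_L(x,y)=\begin{cases}\min\{|x-y|,\ s\cos\kappa+q\sin\kappa\},&q\le s\tan\kappa,\\|x-y|,&q>s\tan\kappa.\end{cases} \tag{14}$$
If $g_L(x,y)>0$, then $x$ and $y$ are within $3\kappa$ of $L$, and $x-y$ makes an angle at most $\kappa$ with $L$. This can happen for at most one of our lines. The optimal path is then monotone in $x_1$ and within $3\kappa$ of $L$, so it stays in $\Omega$. We conclude that
$$\eta=-\sum_{L\in\mathcal L}g_L .$$

*Step 2: the Isomap map.* Here $A=I/3$, so Lemma 1 gives, uniformly on $\Omega$,
$$\phi_2(x)=x_2+\ell_2(x)+\sum_{L\in\mathcal L}E_L(x)+O(\kappa^4),\qquad E_L(x)=\frac32\int g_L(x,y)\,y_2\,d\mu(y).$$
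Each $E_L$ is nonnegative and vanishes at distance greater than $3\kappa$ from $L$. Also,
$$E_L(x)\ge c\kappa^3\qquad\text{if }\operatorname{dist}(x,L)\le\kappa/20. \tag{15}$$
Indeed, the points $y$ within $\kappa/20$ of $L$ for which $s\ge\frac12$ have measure at least $c\kappa$. For these points, (14) gives $|x-y|-D_L\ge s(1-\cos\kappa)-q\sin\kappa\ge\kappa^2/10$.

For $x$ in $Z=(-1,1)\times(0.2,0.8)$, put $x^-=x-(0,h/2)$ and
$$V(x)=\sum_{L\in\mathcal L}\big(E_L(x)-E_L(x^-)\big).$$
The mean of $\partial_2\phi_2-1$ on the segment $[x^-,x]$ equals
$$2V(x)/h+O(\kappa^2). \tag{16}$$

*Step 3: the case $p\ge2$.* Use all the lines. Suppose that $|x_1|\le\kappa/2$ and $x_2=\frac12+jh$ with $|j|\le m$. Then $x$ is within $\kappa/20$ of $2m+1$ lines, while $x^-$ is farther than $3\kappa$ from every line. By (15), $V(x)\ge c\kappa^2$, so the mean (16) is at least $c\kappa$. These segments are disjoint and fill a set of area at least $c\kappa$. Jensen's inequality gives
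$$\|(\partial_2\phi_2-1)_+\|_p\ge c\kappa^{1+1/p}.$$

*Step 4: the case $p<2$.* It suffices to treat $p=1$. Include each line independently with probability $\frac12$. Let $N(x)$ be the number of lines of the full family within $\kappa/20$ of $x$. Then $N\le C/\kappa$ and $\int_ZN\ge c/\kappa$, so $\int_Z\sqrt N\ge c\kappa^{-1/2}$.

Each line counted by $N(x)$ has $E_L(x)-E_L(x^-)\ge c\kappa^3$. The variable $V(x)$ is a constant plus a sum with independent symmetric signs, and adding a constant cannot decrease the expected modulus of a symmetric variable. By Khintchine's inequality, $\mathbb E|V(x)|\ge c\kappa^3\sqrt{N(x)}$.

Some subfamily therefore has $\int_Z|V|\ge c\kappa^{5/2}$. By (16), it satisfies $\int_\Omega|\partial_2\phi_2-1|\ge c\kappa^{3/2}$. On the other hand, $\phi_2=x_2+O(\kappa^2)$ implies $\int_\Omega(\partial_2\phi_2-1)=O(\kappa^2)$. So the positive part has integral at least $c\kappa^{3/2}$. $\square$

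### 5.2. Spiral highways

**Proof of Theorem 9.** Take $\Omega=\bar y+(-1,1)^2$ with $\bar y=(\frac12,0)$, and identify the plane with $\mathbb C$. Put $\omega=\tan(\kappa/2)$, $\beta_1=\pi/4$ and $\beta_2=3\pi/4$. Let $\Gamma=\Gamma_1\cup\Gamma_2\cup\{0\}$, where
$$\Gamma_j=\big\{s\exp\big(i\beta_j+i\omega\log(\kappa/s)\big):0<s\le\kappa\big\}.$$
Travel along a spiral costs $b=\cos\kappa/\cos(\kappa/2)$ per unit change of radius, and $1-b$ is comparable to $\kappa^2$. Hence every path from $x$ to $z$ satisfies
$$\text{cost}\ \ge\ b(|z|-|x|)+(1-b)\,(\text{length off }\Gamma). \tag{17}$$

Put $r=e^{-13/\kappa}$ and $r'=r/\kappa^3$. Let $r'e_j$ be the point of $\Gamma_j$ at radius $r'$. Then $(e_1,e_2)$ is a positively oriented orthonormal basis. Let $\Omega_1$ be the part of $\Omega\setminus\{0\}$ where $\beta_1<\arg y<\beta_2$, and let $\Omega_2$ be the part where $\beta_2<\arg y<\beta_1+2\pi$.

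*Step 1: shortest paths follow the spirals.* Fix $y\in\Omega_j$. We claim that, for small $\kappa$ and all $|x|\le r$, every shortest path from $x$ to $y$ contains a point $z'$ with
$$|z'|=r',\qquad z'/r'=e_j+O(\kappa). \tag{18}$$

Let $z_*$ be the outermost point of $\Gamma$ on the segment $[0,y]$. It lies on $\Gamma_j$, and $|z_*|\ge\kappa e^{-4\pi/\kappa}\ge4r'$. The route from $x$ to $y$ through $0$ and $z_*$ gives
$$D(x,y)\le r+|y|-(1-b)|z_*|<|x-y| .$$
So a shortest path meets $\Gamma$. Let $z$ be its last point on $\Gamma$, and let $\vartheta$ be the angle between $z$ and $y$. By (17),
$$D(x,y)\ge b|z|-r+|y|-|z|\cos\vartheta .$$
Combining the two inequalities gives
$$|z|(\cos\vartheta-b)\ge(1-b)|z_*|-2r\ge\tfrac12(1-b)|z_*| .$$
Thus $\vartheta\le\kappa$ and $|z|\ge|z_*|/2\ge2r'$. For small $\kappa$, all points of the other spiral within angle $\kappa$ of $y$ have radius at most $e^{-1/\omega}|z_*|$. Therefore $z\in\Gamma_j$.

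Since $D(x,z)\le r+b|z|$, (17) shows that the part of the path from $x$ to $z$ has length at most $2r/(1-b)\le C\kappa r'$ off $\Gamma$. Let $z'$ be the last point of this part at radius $r'$. Outside the open disc of radius $r'$, the two spirals are at least $cr'$ apart. So the path from $z'$ to $z$ cannot meet the other spiral, and it must reach $\Gamma_j$ within length $C\kappa r'$. This proves (18).

*Step 2: the Isomap map at scale $r$.* For $|z'|=r'$ and $|x|\le r$, Lemma 2 applied to $(1+\varepsilon)D$ gives
$$D(x,z')-D(0,z')=-x\cdot z'/r'+O\big(r\kappa\log(1/\kappa)\big).$$
The left side is a lower bound for $D(x,y)-D(0,y)$ if $z'$ lies on a shortest path from $x$ to $y$. It is an upper bound if $z'$ lies on a shortest path from $0$ to $y$. Hence, by (18), for each fixed $y\in\Omega_j$,
$$D(x,y)^2-D(0,y)^2=-2|y|\,x\cdot e_j+o(r)\qquad(\kappa\to0),$$
uniformly in $|x|\le r$. The left side is at most $Cr$ in modulus for all $y$. By (4) and dominated convergence,
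$$\Phi(x)-\Phi(0)=(x\cdot e_1)W_1+(x\cdot e_2)W_2+o(r),\qquad W_j=3\int_{\Omega_j}(y-\bar y)|y|\,d\mu(y), \tag{19}$$
uniformly in $|x|\le r$. The vectors $W_j$ do not depend on $\kappa$.

*Step 3: orientation.* Pairing points by reflection in the two axes of the square shows that $W_1+W_2=(a,0)$ with $a>0$. The second coordinate of $W_1$ is positive, because $y_2>0$ on $\Omega_1$. Therefore
$$\det(W_1,W_2)=\det(W_1,W_1+W_2)<0 .$$
By (19), for small $\kappa$ the map $\Phi-\Phi(0)$ has winding number $-1$ on the circle $|x|=r$. Since $\Phi(x)=x+O(\varepsilon)$, it has winding number $+1$ on the circle $|x|=\frac14$.

Both winding numbers persist for a sufficiently close smooth approximation of the metric. The Isomap map of that approximation must then satisfy $\Phi(x)=\Phi(0)$ at some point with $r<|x|<\frac14$. Finally, $r\ge\exp(-10/\sqrt\varepsilon)$ for small $\varepsilon$, because $13/\sqrt2<10$. $\square$

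**Remark.** A Lipschitz map of a convex domain with $\|J_\Phi-I\|_\infty<1$ is one-to-one. So Theorem 9 also shows that $\|J_\Phi-I\|_\infty$ need not tend to zero with $\varepsilon$.

## 6. Conclusions

Under the bi-Lipschitz hypothesis of Zha and Zhang (2007), continuum Isomap has three different orders of worst-case accuracy. Positions are accurate to order $\varepsilon$. The first fundamental form is accurate to order $\varepsilon^{3/4}$ in root mean square. Points are separated down to the scale $\exp(-\Theta(\varepsilon^{-1/2}))$, below which the map can fold.

The upper bounds hold whatever the curvature, while the extremal examples are obtained by smoothing singular metrics and have large curvature. We have not determined how the rates improve under a curvature bound, or how they change when geodesic distances are estimated from a neighborhood graph.

## References

Acerbi, E., Fusco, N., 1984. Semicontinuity problems in the calculus of variations. Arch. Rational Mech. Anal. 86, 125–145.

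Adams, H., Blumstein, M., Kassab, L., 2020. Multidimensional scaling on metric measure spaces. Rocky Mountain J. Math. 50, 397–413.

Arias-Castro, E., Javanmard, A., Pelletier, B., 2020. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. J. Mach. Learn. Res. 21. arXiv:1810.09569.

Bengio, Y., Paiement, J.-F., Vincent, P., Delalleau, O., Le Roux, N., Ouimet, M., 2004. Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. In: Advances in Neural Information Processing Systems 16.

Caffarelli, L.A., Peral, I., 1998. On $W^{1,p}$ estimates for elliptic equations in divergence form. Comm. Pure Appl. Math. 51, 1–21.

Cardaliaguet, P., Porretta, A., Tonon, D., 2015. Sobolev regularity for the first order Hamilton–Jacobi equation. Calc. Var. Partial Differential Equations 54. arXiv:1411.0227.

DiPerna, R.J., Lions, P.-L., Meyer, Y., 1991. $L^p$ regularity of velocity averages. Ann. Inst. H. Poincaré Anal. Non Linéaire 8, 271–287.

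Golse, F., Lions, P.-L., Perthame, B., Sentis, R., 1988. Regularity of the moments of the solution of a transport equation. J. Funct. Anal. 76, 110–125.

John, F., 1961. Rotation and strain. Comm. Pure Appl. Math. 14, 391–413.

Khanin, K., Khmelev, D., Sobolevskii, A., 2005. A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain. Contemp. Math. 377. arXiv:math/0312395.

Kroshnin, A., Stepanov, E., Trevisan, D., 2022. Infinite multidimensional scaling for metric measure spaces. arXiv:2201.05885.

Lim, S., Mémoli, F., 2022. Classical multidimensional scaling on metric measure spaces. arXiv:2201.09385.

Nash, J., 1956. The imbedding problem for Riemannian manifolds. Ann. Math. 63, 20–63.

Sibson, R., 1979. Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. J. Roy. Statist. Soc. Ser. B 41, 217–229.

Tenenbaum, J.B., de Silva, V., Langford, J.C., 2000. A global geometric framework for nonlinear dimensionality reduction. Science 290, 2319–2323.

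Zha, H., Zhang, Z., 2007. Continuum Isomap for manifold learnings. Comput. Statist. Data Anal. 52, 184–200.
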